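# Iteration Lower Bounds for Self-Regular Infeasible IPMs with Narrow Neighborhoods or Armijo Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Salahi, Terlaky and Zhang proved an $O(n^2\Lambda)$ iteration bound for a self-regular Infeasible Interior Point Method (IIPM), where $\Lambda$ is the logarithm of the required error reduction. We study how far this bound can be lowered if their search direction and starting point are kept, and the targets and step sizes are chosen with full knowledge of the problem. We construct explicit linear optimization problems that give two lower bounds for large even $n$. First, if the proximity to the central path never exceeds $\Gamma$, where $\ln n\le\Lambda\le\Gamma\le\sqrt{n/\Lambda}$, then every choice of targets and step sizes needs $\Omega(n\Lambda/\Gamma)$ iterations. Second, in the original large neighborhood and for $\ln n\le\Lambda\le n^{1/5}$, every choice that satisfies an Armijo condition with a fixed constant needs $\Omega(n^{2/3}\Lambda^{1/3})$ iterations. Then we give an explicit Armijo step with which the original algorithm stops after $O(n^{2/3}\Lambda)$ iterations. A variant attains the first lower bound within a factor $O(\log\Gamma)$ when $\Gamma\le n^{1/3}$.

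**Keywords:** Linear Optimization, Infeasible Interior Point Method, Self-Regular Proximity Function, Iteration Lower Bound.

## 1 Introduction

Since the work of Karmarkar [4], the complexity of Interior Point Methods (IPMs) for Linear Optimization (LO) has been studied mostly through upper bounds. For infeasible methods, Kojima, Megiddo and Mizuno [5] established global convergence, and Zhang [17] obtained a bound of order $n^2$ per digit of accuracy. Mizuno [7] and Roos [11] reached order $n$, which is also the order in recent work on full-Newton step methods [6]. Order $\sqrt n$ is available through the self-dual embedding [16], and has been reported for an arc-search method [15].

Self-Regular (SR) search directions are due to Peng, Roos and Terlaky [9]. For feasible methods, the direction studied here gives order $\sqrt n$ with small updates in a neighborhood of constant width, and order $n^{2/3}$ with large updates [9, 10]. Salahi, Terlaky and Zhang [13] used it in an infeasible method, Algorithm SR-IIPM, and obtained order $n^2$. Salahi, Peyghami and Terlaky [12] later obtained order $n^{3/2}\log n$ with another SR function.

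Less is known about lower bounds. Todd and Ye [14] proved one of order $n^{1/3}$ for long-step methods. Deza, Nematollahi and Terlaky [2] came within logarithmic factors of $\sqrt n$. The exponential bound of Allamigeon et al. [1] requires exponentially many digits. None of these exceeds order $\sqrt n$ per digit. The example of Gu and Roos [3] limits a particular analysis of an IIPM, but does not bound its number of iterations from below.

We consider the primal-dual pair

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in R^{m\times n}$ has rank $m$. For the direction and starting point of [13] we prove the following results. The lower bounds hold for large even $n$ and $\Lambda\ge\ln n$.

1. Let $\Lambda\le\Gamma\le\sqrt{n/\Lambda}$. There is a problem on which every run that keeps the proximity at most $\Gamma$ needs $\Omega(n\Lambda/\Gamma)$ iterations, whatever its targets and step sizes (Theorem 6.1). In particular, for $\Lambda\le n^{1/3}$ a neighborhood of constant width forces $\Omega(n)$ iterations. Thus the small-update bound for feasible methods has no infeasible counterpart for this direction.

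2. Let $\Lambda\le n^{1/5}$. There is a problem on which every run in the neighborhood of [13] that satisfies an Armijo condition with a given constant needs $\Omega(n^{2/3}\Lambda^{1/3})$ iterations, whatever its targets (Theorem 6.2).

3. With an explicit Armijo step, Algorithm SR-IIPM needs only $O(n^{2/3}\Lambda)$ iterations. With a shorter step it attains the first lower bound within a factor $O(\log\Gamma)$ for $\Gamma\le n^{1/3}$ (Theorem 6.3 and Corollary 6.4).

So for Armijo steps the exponent $2$ of [13] can be replaced by $2/3$ and by nothing smaller. The acceptance test of Algorithm SR-IIPM does not imply an Armijo condition. Runs that satisfy no such condition and also have proximity above $\sqrt{n/\Lambda}$ are not covered by our lower bounds.

The idea of the construction is as follows. A step of size $\alpha$ reduces the residuals by the factor $1-\alpha$, whatever the target. On our problems this produces a second order loss of order $\alpha^2n$ in the normalized complementarity products. We force this loss onto a small set of coordinates, and these can make up for it only by being far from the central path.

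Up to scaling and repetition of one variable, our matrix is built from the skew-symmetric part of Murty's triangular matrix [8], a classical hard case for pivot methods. Repetition as a way of weighting the barrier is used in [2].

Section 2 recalls the method. Section 3 presents the hard problems, and Section 4 the new step size. Section 5 contains the technical estimates, from which Section 6 derives the iteration bounds. Section 7 concludes, and the proof of one lemma is given in the Appendix.

## 2 Self-Regular Infeasible IPMs

### 2.1 The Search Direction

Products and powers of vectors are taken coordinatewise, and $e$ is the all-one vector. For $x,s>0$ and a target $\mu>0$ let

$$v=\sqrt{xs/\mu},\qquad \Phi(x,s,\mu)=\tfrac12\|v-v^{-1}\|^2,\qquad \sigma=\|v-v^{-3}\|.$$

Let $\mu_g$ and $\mu_h$ be the arithmetic and harmonic means of the products $x_is_i$, and put $\chi=\mu_g/\mu_h\ge1$. Then $\Phi(x,s,\mu_g)=\frac n2(\chi-1)$.

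With the residuals $r_b=Ax-b$ and $r_c=A^Ty+s-c$, the direction of [13] is the unique solution of

$$A\Delta x=-r_b,\qquad A^T\Delta y+\Delta s=-r_c,\qquad s\Delta x+x\Delta s=\mu^2(xs)^{-1}-xs. \tag{1}$$

As in [13], we assume that an optimal solution $(x^*,y^*,s^*)$ exists, and that

$$(x^0,y^0,s^0)=(\zeta e,0,\zeta e),\qquad \|(x^*,s^*)\|_\infty\le\zeta. \tag{2}$$

The method stops when $\max\{x^Ts,\|r_b\|,\|r_c\|\}<\epsilon$. We put

$$\Lambda=\ln\frac{\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\}}{\epsilon},$$

and assume $\Lambda>0$.

**Definition 2.1** *A run is a sequence of iterates with $x,s>0$ that starts at (2). Each iterate is obtained from the previous one by adding $\alpha(\Delta x,\Delta y,\Delta s)$, for some target $\mu>0$ in (1) and some step size $\alpha>0$. The run has width $\Gamma$ if $\Phi(x,s,\mu_g)\le\Gamma$ at all iterates. For $\gamma\in(0,1)$, it is a $\gamma$-Armijo run if all steps satisfy*

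$$\Phi(x+\alpha\Delta x,\,s+\alpha\Delta s,\,\mu)\le\Phi(x,s,\mu)-\tfrac12\gamma\alpha\sigma^2. \tag{3}$$

The targets and step sizes may depend on the data in any way. The derivative of the left-hand side of (3) at $\alpha=0$ is $-\sigma^2/2$, so (3) is the usual Armijo condition. With $\gamma=1/2$ it is the decrease established in [13, Theorem 6.1].

After $k$ steps the residuals are $\rho$ times the initial ones, where $\rho=\prod_{i<k}(1-\alpha_i)$. We usually omit the iteration index, and mark the next iterate by a superscript $+$.

Algorithm SR-IIPM has parameters $\tau\ge10$ and $\beta\ge1$. It keeps its iterates in the neighborhood $\mathcal N(\tau,\beta)$, in which $\chi\le\tau$ and the residual norms are at most $\beta\mu_g/\zeta^2$ times the initial ones. Its target is $\mu_h$ if $\chi\ge\tau/2$, and otherwise

$$\mu_t=\frac{2\mu_g}{\tau+1+\sqrt{(\tau+1)^2-4\chi}}. \tag{4}$$

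It accepts any step that stays in $\mathcal N(\tau,\beta)$ and multiplies $\Phi(\cdot,\cdot,\mu_t)$ by at most $1-\alpha^*/2$. The constant $\alpha^*$ is given in [13, Theorem 6.5]. We only need that $\alpha^*\le 1/(250(\tau+1)^2n^2)$.

### 2.2 Normalized Quantities

It is convenient to scale by $\mu_g$ instead of the target. Let

$$w=\frac{xs}{\mu_g},\qquad \kappa=\frac{\mu^2}{\mu_g^2},\qquad p=\sqrt w\,\frac{\Delta x}{x},\qquad q=\sqrt w\,\frac{\Delta s}{s}.$$

Then $e^Tw=n$, $e^Tw^{-1}=n\chi$ and $p+q=\kappa w^{-3/2}-w^{1/2}$. The products after a step, divided by the old $\mu_g$, are

$$w(\alpha)=(\sqrt w+\alpha p)(\sqrt w+\alpha q)=(1-\alpha)w+\alpha\kappa w^{-1}+\alpha^2pq. \tag{5}$$

We also define

$$E=\|p\|^2+\|q\|^2,\qquad S=\|p+q\|^2=n-2\kappa\chi n+\kappa^2e^Tw^{-3},\qquad F(\alpha)=e^T\big(w(\alpha)+\kappa w(\alpha)^{-1}\big).$$

The left-hand side of (3) equals $F(\alpha)/(2\sqrt\kappa)-n$, and $\sigma^2=S/\sqrt\kappa$. Hence (3) is equivalent to

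$$F(\alpha)\le F(0)-\gamma\alpha S. \tag{6}$$

## 3 A Family of Hard Problems

Let $n=2m$, $0<\epsilon\le1$ and $\Lambda=\ln(n/\epsilon)$. For an integer $M\ge24$ put $L=\lceil12\Lambda\rceil$ and $B=ML$. We assume $9B^2\le n$. Since $B\ge216$, this gives

$$B\le\frac n{9B}\le\frac n{1000}. \tag{7}$$

We call $1,\dots,B$ *levels*, and divide them into $M$ *chains* of $L$ consecutive levels. If $\ell$ is the $j$-th level of its chain, its *threshold* is $a_\ell=(4/3)^{L-j}/n$. The last threshold of every chain is $1/n$. Because $(L-1)\ln(4/3)\ge3\Lambda$ and $\Lambda\ge\ln n$, the first one satisfies

$$\bar a:=(4/3)^{L-1}/n\ \ge\ n\exp(\Lambda). \tag{8}$$

Put $m_0=m-B$ and $u_0^0=2\sqrt{m_0}$. For $\ell=1,\dots,B$ define $g_\ell>0$ and $u^0_\ell$ by

$$g_\ell^{-1}-g_\ell=u_{\ell-1}^0-a_\ell,\qquad u_\ell^0=g_\ell^{-1}+g_\ell.$$

An index $i\le B$ has level $\mathrm{lev}(i)=i$. The $m_0$ indices $i=B+1,\dots,m$ have $\mathrm{lev}(i)=0$ and $g_i=m_0^{-1/2}$. Let $G\in R^{m\times m}$ be the skew-symmetric matrix with entries

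$$G_{ij}=g_ig_j\,\mathrm{sign}\big(\mathrm{lev}(i)-\mathrm{lev}(j)\big).$$

The problem $\mathrm{LO}(n,\epsilon,M)$ has $b=0$ and $c=0$. Its matrix $A$ is a positive multiple of $[\,G\ \ {-I}\,]$ with $\|Ae\|\le n$. The origin is optimal, so (2) holds with $\zeta=1$, which we use throughout. The two definitions of $\Lambda$ then agree.

Zero data arise naturally in this setting. A run for $(A,b,c)$ from $(\zeta e,0,\zeta e)$ is a rescaled run for $(A,b/\zeta,c/\zeta)$ from $(e,0,e)$. Thus $b=0$, $c=0$ is the limiting case of the large starting points recommended in [13].

For a run on this problem we write

$$\bar\mu=\frac{\mu_g}{\rho^2},\qquad \lambda=\frac{\kappa}{1+\kappa},\qquad \theta=\frac{\alpha(1+\kappa)}{1-\alpha},\qquad \hat\theta=\frac{\theta}{1+\theta}.$$

The next lemma shows that these quantities are well defined.

**Lemma 3.1** *Every run on $\mathrm{LO}(n,\epsilon,M)$ has the following properties.*

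*(a) $\rho>0$, $\alpha<1$ and $e^T(x+s)=\rho n(\bar\mu+1)$.*

*(b) $\mu_g^+\ge(1-\alpha)\mu_g$ and $1+\theta\le\bar\mu^+/\bar\mu\le1+\chi\theta$. If $x^Ts\le\epsilon$, then $\ln\bar\mu\ge\Lambda$.*

*(c) $x_{m+i}=s_i$ and $s_{m+i}=x_i$ for $i\le m$. All indices of level $0$ have the same pair $(x_i,s_i)$.*

**Proof:** The vectors $x-\rho e$ and $x+\Delta x$ lie in the null space of $A$. The vectors $s-\rho e$ and $s+\Delta s$ lie in its row space. The first orthogonality relation reads $\rho\,e^T(x+s)=n\mu_g+n\rho^2$. It gives $\rho>0$ at all iterates, and (a) follows.

The second relation, $(x+\Delta x)^T(s+\Delta s)=0$, and (1) give $\Delta x^T\Delta s=-\kappa\chi n\mu_g$. By (5),

$$\frac{\mu_g^+}{\mu_g}=(1-\alpha)(1+\alpha\kappa\chi),\qquad \frac{\bar\mu^+}{\bar\mu}=\frac{1+\alpha\kappa\chi}{1-\alpha}=1+\theta(1-\lambda+\lambda\chi).$$

In particular $\mu_g\ge\rho$ at all iterates, and so $\bar\mu\ge1/\mu_g$. This proves (b).

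Let $J$ exchange the two halves of a vector in $R^n$. It maps the null space $\{(u,Gu)\}$ onto the row space $\{(Gu,u)\}$. If $s=Jx$, then $(J\Delta s,J\Delta x)$ satisfies the conditions that determine $(\Delta x,\Delta s)$. Uniqueness gives $\Delta s=J\Delta x$. The same argument applies to permutations of the indices of level $0$, performed in both halves, because they leave $G$ unchanged. Now (c) follows by induction. □

We use one pair of variables for each level:

$$\xi_0=\frac{\sqrt{m_0}\,x_m}{\rho},\qquad \eta_0=\frac{\sqrt{m_0}\,s_m}{\rho},\qquad \xi_\ell=\frac{g_\ell x_\ell}{\rho},\qquad \eta_\ell=\frac{s_\ell}{g_\ell\rho}\qquad(1\le\ell\le B).$$

Put $u_\ell=\eta_\ell+\xi_\ell$ and $z_\ell=\eta_\ell-\xi_\ell$. At the starting point, $u_\ell$ is the number $u_\ell^0$ defined above. Let

$$W=\sum_{\ell=1}^Bw_\ell,\qquad w_0=m_0w_m=m-W.$$

Then $\xi_\ell\eta_\ell=\bar\mu w_\ell$, that is,

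$$u_\ell^2=z_\ell^2+4\bar\mu w_\ell\qquad(0\le\ell\le B). \tag{9}$$

**Lemma 3.2** *At every iterate,*

$$z_\ell=u_{\ell-1}-a_\ell\quad(1\le\ell\le B),\qquad z_0=u_B^0-u_B. \tag{10}$$

**Proof:** By Lemma 3.1(c), the equation $A(x-\rho e)=0$ says that $s_i-\rho=\sum_{j\le m}G_{ij}(x_j-\rho)$ for $i\le m$. Dividing by $g_i\rho$, we see that

$$C_\ell=\eta_\ell-\sum_{j<\ell}\xi_j+\sum_{j>\ell}\xi_j\qquad(0\le\ell\le B)$$

has the same value at all iterates. Now $C_\ell-C_{\ell-1}=z_\ell-u_{\ell-1}$ and $C_0+C_B=z_0+u_B$. At the starting point these equal $-a_\ell$ and $u_B^0$, respectively. □

Thus level $\ell$ receives $u_{\ell-1}$ and passes on a smoothed value of $|u_{\ell-1}-a_\ell|$. We call $u_{(j-1)L}$ the *input* and $u_{jL}$ the *output* of chain $j$.

## 4 A Damped Large-Update Infeasible IPM

The following algorithm will show that our lower bounds are nearly attained. It applies to any problem that satisfies (2).

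> **Algorithm Damped SR-IIPM**
>
> **Input:** parameters $\tau\ge10$ and $1\le h\le n^{1/3}$; an accuracy $\epsilon>0$; the starting point (2).
>
> **while** $\max\{x^Ts,\|r_b\|,\|r_c\|\}\ge\epsilon$ **do**
>
> $\qquad$ set $\mu:=\mu_t$ by (4), and solve (1);
>
> $\qquad$ set $\alpha:=\kappa h/E$;
>
> $\qquad$ set $(x,y,s):=(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$.
>
> **end**

Let $w_{(1)}\le\dots\le w_{(n)}$ be the sorted components of $w$. The algorithm maintains

$$\rho\zeta^2\le\mu_g,\qquad \frac{w_{(1)}+\dots+w_{(j)}}{j}\ge\frac j{j+h}\qquad(1\le j\le n). \tag{11}$$

These relations hold at the starting point, where $w=e$.

**Lemma 4.1** *Let $n\ge8$, and suppose that an iterate of Algorithm Damped SR-IIPM satisfies (11). Then:*

*(a) $w_i^{-1}\le2h$ for all $i$, $\ \Phi(x,s,\mu_g)\le\frac h2(3+\ln h)$, and $\chi\le2$.*

*(b) $(\tau+1)^{-2}\le\kappa\le1/30$, $\ S\le2n$, and $\alpha\le1/(12h^2)$.*

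*(c) The next iterate has $x^+,s^+>0$ and satisfies (11). Moreover, $1-\alpha\le\mu_g^+/\mu_g\le1-0.9\alpha$.*

*(d) The step satisfies (3) with $\gamma=1/2$.*

**Proof:** The proof is given in the Appendix. □

## 5 Preliminary Technical Results

In Sections 5.1 and 5.2 we consider a run on $\mathrm{LO}(n,\epsilon,M)$ that reaches $x^Ts\le\epsilon$ and has $\chi\le\tau$ at all iterates, where $\tau\le n$. Let $K\ge1$ be the first index with $\ln\bar\mu\ge\Lambda$. By Lemma 3.1(b), the run takes at least $K$ steps, and $1\le\bar\mu<\exp(\Lambda)$ at the iterates $k<K$.

### 5.1 Technical Results I: Bounding $z_\ell/u_\ell$

Put $t_\ell=z_\ell/u_\ell\in(-1,1)$. We shall see that $t_\ell$ is the factor by which level $\ell$ transmits a change of $z_\ell$ to $u_\ell$. The next lemma shows that every chain attenuates such changes, wherever the iterate lies.

**Lemma 5.1** *At every iterate $k<K$, each chain contains a level with $|t_\ell|\le2/3$. If also $W\le n/(9B)$, then $t_0^2\le1/M$.*

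**Proof:** Lemma 3.1(a), (c) and (8) give

$$u_0\le \frac{e^T(x+s)}{2\rho}\le n\bar\mu\le\bar a.$$

Consider a chain whose input is at most $2\bar a$. Its first level has $|z_\ell|\le a_\ell$. By (9), $u_\ell\le|z_\ell|+2\sqrt{\bar\mu w_\ell}$. Within the chain we have $a_\ell\le2a_{\ell+1}$ and $|z_{\ell+1}|\le\max\{a_{\ell+1},u_\ell-a_{\ell+1}\}$. Induction therefore gives

$$u_\ell\le a_\ell+2\sum_i\sqrt{\bar\mu w_i},$$

where $i$ runs over the levels of the chain up to $\ell$. Hence the output of the chain is at most

$$1+2\sqrt{\bar\mu LW}. \tag{12}$$

Since $L,W\le n/2$, this is at most $2\bar a$. It follows that all chains have input at most $2\bar a$, and that (12) bounds all outputs.

Suppose that $|t_\ell|>2/3$ at all levels of some chain. Then $|z_\ell|\le a_\ell$ implies $u_\ell<\frac32a_\ell$. If $\ell$ is not the last level of the chain, then $\frac32a_\ell=2a_{\ell+1}$, and so $|z_{\ell+1}|\le a_{\ell+1}$. By induction, the last level has $u_\ell<3/(2n)$. On the other hand, $w_\ell^{-1}\le n\chi\le n^2$, so (9) gives $u_\ell\ge2/n$. This contradiction proves the first claim.

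For the second claim, apply (12) to the current iterate and to the starting point, where $\bar\mu=1$ and $W=B$. By (10) and (7),

$$z_0^2\le\max\{u_B,u_B^0\}^2\le9\bar\mu L\max\{W,B\}\le\bar\mu n/M.$$

Finally, $u_0^2\ge4\bar\mu(m-W)\ge\bar\mu n$. □

### 5.2 Technical Results II: Bounding the Complementarity Products

We define

$$V=\sum_{j=1}^M\frac{M-j+1}{M}\sum_{\ell\text{ in chain }j}w_\ell,\qquad Q=\lambda\sum_{\ell=1}^Bw_\ell^{-1},\qquad T=\lambda^2\sum_{\ell=1}^Bw_\ell^{-3}.$$

Then $0<W\le MV$, and $V\le B$ at the starting point.

A very small product can grow by a large amount in one step, through the second order term in (5). The slowly decreasing weights in $V$ reduce the effect of this term by a factor of order $M$. This is what allows us to treat arbitrary step sizes.

**Lemma 5.2** *If $k<K$ and $W\le n/(9B)$ at iterate $k$, then*

$$V^+\le V+\hat\theta Q-\theta\hat\theta\left(\frac n{40}-\frac{14T}{M}\right). \tag{13}$$

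**Proof:** We have

$$\frac{x^+}{\rho^+}=\frac x\rho+\theta\,\frac{x+\Delta x}{(1+\kappa)\rho},$$

and the same relation holds for $s$. Write $\xi_\ell^+=\xi_\ell+\theta\dot\xi_\ell$, and similarly for $\eta$, $u$ and $z$. The last equation of (1) becomes $\eta_\ell\dot\xi_\ell+\xi_\ell\dot\eta_\ell=\bar\mu r_\ell$, where

$$r_\ell=(1-\lambda)w_\ell+\lambda w_\ell^{-1}\quad(1\le\ell\le B),\qquad r_0=m_0\big((1-\lambda)w_m+\lambda w_m^{-1}\big).$$

Equivalently, $u_\ell\dot u_\ell-z_\ell\dot z_\ell=2\bar\mu r_\ell$. By (10), $\dot z_\ell=\dot u_{\ell-1}$ for $\ell\ge1$, and $\dot z_0=-\dot u_B$. Put

$$\delta_\ell=\frac{\dot u_\ell}{\sqrt{\bar\mu}},\qquad \pi_\ell=\frac{r_\ell}{\sqrt{w_\ell}},\qquad \bar t_\ell=\sqrt{1-t_\ell^2}=\frac{2\sqrt{\bar\mu w_\ell}}{u_\ell}.$$

The Newton system now takes the form

$$\delta_\ell=t_\ell\delta_{\ell-1}+\bar t_\ell\pi_\ell\quad(1\le\ell\le B),\qquad \delta_0=-t_0\delta_B+\bar t_0\pi_0. \tag{14}$$

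Since $\dot\xi_\ell\dot\eta_\ell=(\dot u_\ell^2-\dot z_\ell^2)/4$, for $\ell\ge1$ we have

$$\frac{\bar\mu^+}{\bar\mu}\,w_\ell^+=w_\ell+\theta r_\ell+\frac{\theta^2}4(\delta_\ell^2-\delta_{\ell-1}^2).$$

The left-hand side is at least $(1+\theta)w_\ell^+$ by Lemma 3.1(b). Therefore

$$w_\ell^+\le w_\ell+\hat\theta\lambda w_\ell^{-1}+\frac{\theta\hat\theta}4(\delta_\ell^2-\delta_{\ell-1}^2).$$

We add these inequalities with the weights of $V$. The last terms telescope. With $D=(\sum_{j=1}^M\delta_{jL}^2)^{1/2}$ we obtain

$$V^+\le V+\hat\theta Q+\frac{\theta\hat\theta}4\left(\frac{D^2}M-\delta_0^2\right). \tag{15}$$

Next we bound $D$. By (14), $\delta_{jL}$ is the sum of two terms. The first is $\delta_{(j-1)L}$ times the product of the $t_\ell$ in chain $j$. The second is the result of the recursion through chain $j$ started from zero. Since $(t\delta+\bar t\pi)^2\le\delta^2+\pi^2$ whenever $t^2+\bar t^2=1$, Lemma 5.1 yields

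$$|\delta_{jL}|\le\tfrac23|\delta_{(j-1)L}|+\Big(\sum_{\ell\text{ in chain }j}\pi_\ell^2\Big)^{1/2}.$$

Also $\sum_{\ell\ge1}\pi_\ell^2\le2(W+T)$. The triangle inequality in $R^M$ gives $D\le\frac23(|\delta_0|+D)+\sqrt{2(W+T)}$, and hence

$$D^2\le8\delta_0^2+36(W+T). \tag{16}$$

It remains to use level $0$. By (7), $B,W\le n/1000$. So $w_m=(m-W)/(m-B)$ lies in $[0.998,1.003]$, and

$$\pi_0=\sqrt{m_0}\,\big((1-\lambda)w_m^{1/2}+\lambda w_m^{-3/2}\big)\ge0.995\sqrt{0.499\,n}.$$

By Lemma 5.1, $t_0^2\le1/M\le1/24$. The last equation of (14) now gives

$$0.47\,n\le\bar t_0^{\,2}\pi_0^2=(\delta_0+t_0\delta_B)^2\le2\left(\delta_0^2+\frac{D^2}M\right).$$

Combining this with (16) and $M\ge24$, we get

$$\begin{aligned}\frac{D^2}M-\delta_0^2&=-\frac12\left(\delta_0^2+\frac{D^2}M\right)-\frac{\delta_0^2}2+\frac{3D^2}{2M}\\ &\le-0.1175\,n+\frac{54(W+T)}M\ \le\ -\frac n{10}+\frac{56T}M.\end{aligned}$$

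Substitution into (15) proves the lemma. □

We will sum (13) over the run with the help of the following estimates.

**Lemma 5.3** *We have $\ \sum_{k<K}\hat\theta_k\le\Lambda+1\ $ and $\ \sum_{k<K}\theta_k\hat\theta_k\ge\Lambda^2/(\tau^2K)$.*

**Proof:** We use the elementary inequalities $\hat\theta\le\ln(1+\theta)\le(\theta\hat\theta)^{1/2}$. By Lemma 3.1(b) and the choice of $K$, we have $\sum_{k<K-1}\ln(1+\theta_k)<\Lambda$. Together with $\hat\theta_{K-1}<1$, this gives the first claim. Further,

$$\Lambda\le\sum_{k<K}\ln(1+\tau\theta_k)\le\tau\sum_{k<K}\ln(1+\theta_k)\le\tau\sum_{k<K}(\theta_k\hat\theta_k)^{1/2}.$$

The Cauchy-Schwarz inequality gives the second claim. □

The Armijo condition enters only through the next lemma.

**Lemma 5.4** *If $W\le n/(9B)$ and the step satisfies (3), then $\ \alpha(1+\kappa)(\gamma T-2n)\le2Q$.*

**Proof:** We bound the decrease of $F$. By Lemma 3.1(b), $e^Tw(\alpha)\ge(1-\alpha)n$. Both factors in (5) are positive, so the arithmetic-geometric mean inequality gives

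$$w_i(\alpha)\le w_i\left(1+\frac{\alpha\kappa}{2w_i^2}\right)^2.$$

Hence $\kappa/w_i-\kappa/w_i(\alpha)\le\alpha\kappa^2w_i^{-3}$. For the indices of level $0$ and their copies in the second half, this is at most $2\alpha\kappa^2$. For the other $2B$ indices we use the trivial bound $\kappa/w_i$. Thus

$$F(0)-F(\alpha)\le\alpha n+2\alpha\kappa^2n+2(1+\kappa)Q.$$

On the other hand,

$$S\ge2\sum_{\ell=1}^B\big(\kappa w_\ell^{-3/2}-w_\ell^{1/2}\big)^2\ge\kappa^2\sum_{\ell=1}^Bw_\ell^{-3}-2W\ge(1+\kappa)^2T-n.$$

So (6) implies $\gamma\alpha(1+\kappa)^2T\le2\alpha(1+\kappa)^2n+2(1+\kappa)Q$. Dividing by $1+\kappa$ completes the proof. □

### 5.3 Technical Results III: Bounding $E$

We return to an arbitrary problem and to Algorithm Damped SR-IIPM. The first estimate below is of the kind used in [13, Lemma 5.3]. The second shows that $E$ is much smaller on average. Let

$$\bar x=x^0-x^*,\qquad \bar s=s^0-s^*,\qquad Z=\frac{\rho(\bar x^Ts+\bar s^Tx)}{\mu_g}.$$

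The bound on $Z$ in the lemma is standard; compare [7, 17] and [13, Lemma 5.1].

**Lemma 5.5** *Let $n\ge8$. At every iteration of Algorithm Damped SR-IIPM we have $0\le Z\le2n$, and*

$$E\le33hn^2,\qquad \alpha E\le5\alpha n+2(Z^+-Z).$$

**Proof:** By Lemma 4.1, all iterates satisfy (11). By (2), the entries of $\bar x$ and $\bar s$ lie in $[0,\zeta]$. The vectors $x-x^*-\rho\bar x$ and $s-s^*-\rho\bar s$ lie in the null space and the row space of $A$, respectively. Hence

$$(x^*+\rho\bar x)^Ts+(s^*+\rho\bar s)^Tx=x^Ts+(x^*+\rho\bar x)^T(s^*+\rho\bar s).$$

In each term of the last product, one factor equals $\rho\zeta$ and the other is at most $\zeta$. So the right-hand side is at most $2n\mu_g$, which gives $0\le Z\le2n$.

Similarly, $\Delta x+\rho\bar x$ and $\Delta s+\rho\bar s$ are orthogonal. With $Y=\rho(\bar x^T\Delta s+\bar s^T\Delta x)/\mu_g$, this gives $-p^Tq=Y+\rho^2\bar x^T\bar s/\mu_g\le Y+n$. Therefore

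$$E=S-2p^Tq\le4n+2Y. \tag{17}$$

By Lemma 4.1(a), all ratios $|\Delta x_i|/x_i$ and $|\Delta s_i|/s_i$ are at most $\sqrt{2hE}$. Thus

$$2Y\le2Z\sqrt{2hE}\le E/2+16hn^2,$$

and (17) gives $E\le8n+32hn^2\le33hn^2$.

Finally, Lemma 4.1(b), (c) give

$$\alpha Y=\frac{\mu_g^+}{(1-\alpha)\mu_g}Z^+-Z\le\left(1+\frac\alpha9\right)Z^+-Z.$$

Since $Z^+\le2n$, the last claim follows from (17). □

## 6 Complexity Analysis

We begin with the lower bound that restricts neither the targets nor the step sizes.

**Theorem 6.1** *There are absolute constants $c_1>0$ and $n_1$ with the following property. Let $n\ge n_1$ be even, $0<\epsilon\le1$, $\Lambda=\ln(n/\epsilon)$ and $\Lambda\le\Gamma\le\sqrt{n/\Lambda}$. Let $M=\lceil4480(1+\Gamma^3/n)\rceil$. Then every run of width $\Gamma$ on $\mathrm{LO}(n,\epsilon,M)$ needs at least*

$$c_1\,\frac{n\Lambda}{\Gamma}$$

*iterations to reach $x^Ts\le\epsilon$.*

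**Proof:** We have $B=O(\Lambda+\Lambda\Gamma^3/n)=O(\Gamma)$ and $\Gamma^2\le n/\ln n$. Hence $9B(2B+\Gamma)\le n$ for large $n$, and the problem is well defined. Also $\chi\le1+2\Gamma/n\le10$, so Section 5 applies with $\tau=10$.

Put $\psi_\ell=w_\ell+w_\ell^{-1}-2\ge0$. Each level $\ell\ge1$ occurs twice among the $n$ indices, so

$$\sum_{\ell=1}^B\psi_\ell\le\Phi(x,s,\mu_g)\le\Gamma.$$

It follows that $W$ and $Q$ are at most $2B+\Gamma$, which is at most $n/(9B)$. Moreover,

$$T\le\sum_{\ell=1}^B(2+\psi_\ell)^3\le4(8B+\Gamma^3)\le4(n+\Gamma^3).$$

By the choice of $M$, we have $14T/M\le n/80$. Lemma 5.2 therefore gives, for all $k<K$,

$$V^+\le V+(2B+\Gamma)\hat\theta-\frac n{80}\theta\hat\theta.$$

We sum over $k<K$ and use Lemma 5.3. Since $V$ is initially at most $B$ and stays positive,

$$\frac{n\Lambda^2}{8000K}\le B+(2B+\Gamma)(\Lambda+1)=O(\Gamma\Lambda).$$

This proves the theorem. □

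A run of width smaller than $\Lambda$ also has width $\Lambda$. So for $\Lambda\le n^{1/3}$, the case $\Gamma=\Lambda$ shows that such a run needs at least $c_1n$ iterations.

Now we allow the whole neighborhood of [13].

**Theorem 6.2** *For all $\tau\ge10$ and $\gamma\in(0,1)$ there are $c_2>0$ and $n_2$ with the following property. Let $n\ge n_2$ be even, $0<\epsilon\le1$, $\Lambda=\ln(n/\epsilon)\le n^{1/5}$ and $M=\lceil4480/\gamma\rceil$. Then every $\gamma$-Armijo run on $\mathrm{LO}(n,\epsilon,M)$ that keeps $\mu_g\le\tau\mu_h$ needs at least*

$$c_2\,n^{2/3}\Lambda^{1/3}$$

*iterations to reach $x^Ts\le\epsilon$.*

**Proof:** The implied constants in this proof depend only on $\tau$ and $\gamma$. We have $B=O(\Lambda)$, so $9B^2\le n$ and $\tau\le n$ for large $n$. Hölder's inequality and $\lambda\le1$ give $Q\le B^{2/3}T^{1/3}$.

We claim that every iterate $k<K$ with $W\le n/(9B)$ satisfies

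$$V^+\le V+H-\frac n{160}\theta\hat\theta,\qquad\text{where }H=160\gamma^{-2}B^{4/3}n^{-1/3}. \tag{18}$$

Suppose first that $T\le4n/\gamma$. Then $14T/M\le n/80$, and

$$\hat\theta Q\le\frac n{160}\hat\theta^2+\frac{40Q^2}n\le\frac n{160}\theta\hat\theta+H.$$

So (18) follows from (13).

Suppose now that $T>4n/\gamma$. Lemma 5.4 gives

$$\alpha(1+\kappa)\le\frac{4Q}{\gamma T}\le\frac4\gamma\left(\frac BT\right)^{2/3}.$$

For large $n$ this is at most $1/2$. Then $\alpha\le1/2$, and so $\hat\theta\le\theta\le8\gamma^{-1}(B/T)^{2/3}$. Consequently

$$\hat\theta Q+\theta\hat\theta\,\frac{14T}M\le\theta Q+\theta^2T\le72\gamma^{-2}B^{4/3}T^{-1/3}\le H.$$

Again (18) follows from (13).

We may assume $K\le n^{2/3}\Lambda^{1/3}$, since otherwise there is nothing to prove. Then

$$M(B+KH)=O(n^{1/3}\Lambda^{5/3})=O(n^{2/3}),\qquad\text{while}\qquad \frac n{9B}=\Omega(n^{4/5}).$$

For large $n$, induction using (18) therefore shows that $W\le MV\le M(B+kH)\le n/(9B)$ at every iterate $k<K$. So (18) holds for all $k<K$. Summing it and using Lemma 5.3, we get

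$$\frac{n\Lambda^2}{160\tau^2K}\le B+KH.$$

If $KH\le B$, this gives $K=\Omega(n\Lambda)$. Otherwise it gives $K^2=\Omega(n\Lambda^2/H)=\Omega(n^{4/3}\Lambda^{2/3})$. In both cases the theorem follows. □

We turn to the upper bound.

**Theorem 6.3** *Let $n\ge8$, $\tau\ge10$, $\beta\ge1$ and $1\le h\le n^{1/3}$. On every problem with a starting point satisfying (2), Algorithm Damped SR-IIPM stops after at most*

$$\left\lceil(\tau+1)^2\,\frac nh\,(6\Lambda+4)\right\rceil$$

*iterations. It produces a $\frac12$-Armijo run of width $\frac h2(3+\ln h)$, and this run is a valid execution of Algorithm SR-IIPM. For fixed $\tau$ and $h=n^{1/3}$, the bound is $O(n^{2/3}\Lambda)$.*

**Proof:** The width and the Armijo property follow from Lemma 4.1. By (11) and $\chi\le2<\tau/2$, the iterates lie in $\mathcal N(\tau,\beta)$, and Algorithm SR-IIPM selects the target $\mu_t$.

Lemma 5.5 gives $\alpha\ge\kappa/(33n^2)\ge\alpha^*$. Since $|v_i-v_i^{-3}|\ge|v_i-v_i^{-1}|$, we have $\sigma^2\ge2\Phi(x,s,\mu_t)$. So the step reduces $\Phi(\cdot,\cdot,\mu_t)$ by at least

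$$\frac{\alpha\sigma^2}4\ge\frac{\alpha^*}2\Phi(x,s,\mu_t),$$

and Algorithm SR-IIPM accepts it.

At every step, $\alpha E=\kappa h\ge h/(\tau+1)^2$. Summing the last inequality of Lemma 5.5 over $N$ steps gives

$$\frac{Nh}{(\tau+1)^2}\le5n\sum_{k<N}\alpha_k+4n.$$

If $N$ is the number in the statement, then $\sum_{k<N}\alpha_k\ge1.2\Lambda$. Lemma 4.1(c) and (11) now give $\rho\le\mu_g/\zeta^2\le\exp(-1.08\Lambda)$. So the stopping criterion holds. □

Together, the three theorems give the following conclusion.

**Corollary 6.4** *Let $n$ be even and large, and let $\Lambda\ge\ln n$. For a class of runs, consider the number of iterations of the fastest run in the class. Let $N$ be the worst case of this number over all problems, starting points (2) and accuracies with the given $n$ and $\Lambda$.*

*(a) For runs of width $\Gamma$, where $\Lambda\le\Gamma\le n^{1/3}$,*

$$N=\Omega\left(\frac{n\Lambda}\Gamma\right)\quad\text{and}\quad N=O\left(\frac{n\Lambda\log\Gamma}\Gamma\right).$$

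*(b) For $\gamma$-Armijo runs in $\mathcal N(\tau,\beta)$, where $\gamma\le1/2$, $\tau\ge10$ and $\beta\ge1$ are fixed and $\Lambda\le n^{1/5}$,*

$$N=\Omega(n^{2/3}\Lambda^{1/3})\quad\text{and}\quad N=O(n^{2/3}\Lambda).$$

**Proof:** The lower bounds are Theorems 6.1 and 6.2. For the upper bound in (a), apply Theorem 6.3 with $\tau=10$ and $h=\Gamma/(2+\ln\Gamma)$. This choice satisfies $1\le h\le n^{1/3}$ and $\frac h2(3+\ln h)\le\Gamma$. For (b), take $h=n^{1/3}$. □

## 7 Conclusions

We have determined the best exponent of $n$ for the SR direction of [13] in two classes of runs. When $\Lambda=\Theta(\log n)$, it is $1-a$ for runs of width $n^a$ with $0<a\le1/3$, and it is $2/3$ for Armijo runs with $\gamma\le1/2$ in the large neighborhood. Algorithm SR-IIPM attains both exponents with an explicit step size. It was argued in [13] that large updates are the natural choice for this direction. Our bounds support that view, since in these classes no other choice of targets gives a smaller exponent.

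The lower bounds use the fact that one step size governs centering and the reduction of the residuals. They do not apply to methods with separate centering steps, or with different primal and dual step sizes. The gaps $\log\Gamma$ and $\Lambda^{2/3}$ in Corollary 6.4 remain open.

It is also open whether steps that violate the Armijo condition can beat the exponent $2/3$. By Theorem 6.1, for $\Lambda=\Theta(\log n)$ and $0<\delta<1/6$, a method with an $O(n^{2/3-\delta}\Lambda)$ bound would have to visit points of proximity $\Omega(n^{1/3+\delta})$ on some problems.

## 8 Appendix

**Proof of Lemma 4.1.** Write $\phi_j=j/(j+h)$.

(a) By (11), $w_{(j)}\ge\phi_j$, that is,

$$w_{(j)}^{-1}\le1+h/j\le2h. \tag{19}$$

Also $\sum_i\max\{1-w_i,0\}\le\max_jj(1-\phi_j)\le h$. Consider the sum

$$2\Phi(x,s,\mu_g)=\sum_j\big(w_{(j)}^{-1}-1\big).$$

By (19), the terms with $j\le h$ contribute at most $h(1+\ln h)$. For $j>h$ we have $w_{(j)}\ge1/2$, so $w_{(j)}^{-1}-1\le2\max\{1-w_{(j)},0\}$. These terms contribute at most $2h$, which proves the bound on $\Phi$. For $n\ge8$ we have $h(3+\ln h)\le n$, and hence $\chi\le2$.

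(b) By (4), $1/(\tau+1)\le\mu_t/\mu_g\le2/11$. This gives the bounds on $\kappa$. By (19) and $h^3\le n$,

$$e^Tw^{-3}\le\sum_j4(1+h^3/j^3)\le9n.$$

The formula for $S$ in Section 2.2 now gives $4n/5\le S\le2n$. Thus $E\ge S/2\ge2n/5$, and $\alpha\le h/(12n)\le1/(12h^2)$.

(c) Let $\bar p=\alpha\Delta x/x$ and $\bar q=\alpha\Delta s/s$. Then

$$\|\bar p\|^2+\|\bar q\|^2\le2h\alpha^2E=2\alpha\kappa h^2\le1/180.$$

So all entries of $\bar p$ and $\bar q$ have absolute value below $1/10$, and $x^+,s^+>0$.

Next, $\alpha^2\|pq\|_1\le\alpha^2E/2=\alpha\kappa h/2$. By (5), the ratio $\nu=\mu_g^+/\mu_g$ satisfies

$$|\nu-(1-\alpha+\alpha\kappa\chi)|\le\frac{\alpha\kappa h}{2n}. \tag{20}$$

This gives $1-\alpha\le\nu\le1-0.9\alpha$. In particular, the first relation in (11) is preserved.

For the second relation, fix $j$ and write $\phi=\phi_j$. Let $\omega$ and $\omega'$ be the means of $w_{(i)}$ and $w_{(i)}^{-1}$, respectively, over $i\le j$. Then $\omega\ge\phi\ge1/(2h)$, $\ \omega'\ge\chi$ and $\omega'\ge1/\omega$. Hence

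$$\omega'\ge\phi\chi+(1-\phi)/\omega.$$

For every $\kappa'\in[0,\kappa]$, the function $t\mapsto(1-\alpha)t+\alpha\kappa'/t$ increases on $[1/(2h),\infty)$, because $4\alpha\kappa h^2\le1-\alpha$. We use this first with $\kappa'=\kappa$ and then with $\kappa'=(1-\phi)\kappa$. By (5), the mean of any $j$ components of $w(\alpha)$ is at least

$$\begin{aligned}(1-\alpha)\omega+\alpha\kappa\omega'-\frac{\alpha\kappa h}{2j}&\ge(1-\alpha)\phi+\alpha\kappa\phi\chi+\alpha\kappa\frac{1-\phi}\phi-\frac{\alpha\kappa h}{2j}\\&=\phi(1-\alpha+\alpha\kappa\chi)+\frac{\alpha\kappa h}{2j}\ \ge\ \phi\nu.\end{aligned}$$

Here we used $(1-\phi)/\phi=h/j$ and (20). Since $w^+=w(\alpha)/\nu$, the next iterate satisfies (11).

(d) We have $w_i(\alpha)=w_i(1+\bar p_i)(1+\bar q_i)$. For $|t|\le1/10$ we have $(1+t)^{-2}\le1-2t+4t^2$. Therefore

$$\frac1{(1+\bar p_i)(1+\bar q_i)}\le\frac{(1+\bar p_i)^{-2}+(1+\bar q_i)^{-2}}2\le1-\bar p_i-\bar q_i+2(\bar p_i^2+\bar q_i^2).$$

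Using $\bar p_i+\bar q_i=\alpha(\kappa w_i^{-2}-1)$ and (19), we obtain

$$\begin{aligned}F(\alpha)-F(0)&\le\sum_i\Big(w_i-\frac\kappa{w_i}\Big)(\bar p_i+\bar q_i)+\sum_i\Big(\frac{w_i}2+\frac{2\kappa}{w_i}\Big)(\bar p_i^2+\bar q_i^2)\\&\le-\alpha S+\alpha^2E\left(\tfrac12+8\kappa h^2\right).\end{aligned}$$

Since $\alpha E=\kappa h$, the last term is at most $\alpha\kappa h^3\le\alpha n/30\le\alpha S/2$. This is (6) with $\gamma=1/2$. □
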